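# Locating the Perception Threshold of Variance-Scaled Reverse Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-scaled reverse diffusion trades perception for distortion by multiplying the variance of the injected noise by $\lambda\in(0,1)$. We ask when the Kullback–Leibler (KL) divergence of its output from the posterior is finite. For exact scores, the answer is governed by the exponent
$$r_*=\frac{2}{1+\sqrt{\lambda(2-\lambda)}}.$$
Let the posterior have compact support and a density in $L^\rho$. If $\rho\ge r_*$, the output is absolutely continuous with respect to the posterior, and if $\rho>r_*$, its KL divergence obeys an explicit bound. For every $\rho<r_*$, there is such a posterior, in sufficiently high dimension, for which the sampler lands with probability close to one in a set of posterior probability zero. We also determine exactly which Rényi divergences of order above one are guaranteed to be finite. The bounds follow from a monotonicity formula that compares the sampler with powers of the noisy posterior.

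## I. Introduction

A restoration algorithm is judged both by its error and by how plausible its outputs are. Blau and Michaeli [1] formalized the conflict between these goals as the distortion-perception (DP) tradeoff. For a fixed observation $y$, it takes the form
$$\min_{p_{\hat X|y}}\ \mathbb E\big[|X-\hat X|^2\,\big|\,y\big]\qquad\text{s.t.}\quad \mathsf d(p_{X|y},p_{\hat X|y})\le P,$$
where $\mathsf d$ is a divergence between distributions.

Wang, Bi, Zhang and Yuan [2] move along this tradeoff with one score model. They keep the drift of the reverse diffusion and scale its noise variance by $\lambda$. They prove Wasserstein-2 optimality for Gaussian posteriors, and for a Gaussian mixture they observe that the KL divergence also falls to zero as $\lambda\to1$. Later traversal methods likewise prove optimality in the Gaussian case [3], [4].

The KL experiment raises a question that Wasserstein distance does not detect. *Can lowering the noise make the sampler produce events to which the posterior gives probability zero, and what property of the posterior prevents this?* The usual Girsanov comparison with the exact sampler gives no information, because the two path laws have different quadratic variations and are mutually singular.

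The same sampler is widely used as a substitute for low-temperature sampling. For Gaussians it turns a density $p$ into a multiple of $p^{1/\lambda}$, but this fails in general [5], [6]. The closest result to ours is due to Skreta et al. [7], who derive Feynman–Kac weights for sampling powers of the noisy density $p_t$. Their identities imply that $p_t^{2/(1+\lambda)}$ solves the sampler's Fokker–Planck equation up to a nonnegative source term. The order-$\infty$ endpoint of our monotonicity formula amounts to this fact and the maximum principle. We know of no earlier criterion for absolute continuity, or for finite KL or Rényi divergence, of the unweighted sampler on general posteriors.

Our contributions are as follows.

- First, we compare the output with a range of tempered posteriors. This gives an explicit KL bound, which is $O\big((1-\lambda)^2\log\frac1{1-\lambda}\big)$ as $\lambda\to1$ for every compactly supported posterior in some $L^\rho$ with $\rho>1$. No smoothness or log-concavity is needed.
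- Second, we prove that $r_*$ is the exact threshold for absolute continuity over all dimensions. For every $\lambda<1$, failure occurs already in dimension one when $\rho$ is close enough to one.
- Finally, we find the exact region of pairs $(\rho,\beta)$ for which an $L^\rho$ posterior guarantees a finite Rényi divergence of order $\beta>1$.

Differentiating divergences along diffusions is a standard method [8], as is heat-flow monotonicity for products of powers [9]. Our singular example uses widely separated scales, in the tradition of Riesz products and singular elliptic-harmonic measures [10].

**Notations:** Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbb B(\ell)$ is the open ball of radius $\ell$ about the origin. The density of $\mathcal N(0,t\mathbf I)$ is $\varphi_t$. Total variation is abbreviated TV. We fix $\lambda\in(0,1)$ and set
$$\delta=\frac{1-\lambda}2,\qquad \gamma=\frac2{1+\lambda},\qquad \omega(r)=\frac{r-1-\delta^2r^2}{\lambda r(r-1)}.$$
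Then $1<r_*<\gamma<1/\lambda$. On $[r_*,\gamma]$, the function $\omega$ increases from $\omega(r_*)=0$ to $\omega(\gamma)=1$.

## II. Backgrounds

### A. Variance-scaled reverse diffusion

Fix the observation, and let $\mu$ be the posterior on $\mathbb R^d$. We assume that it is supported in $\{|x|\le R\}$, as holds for images with bounded pixel values. Write $p$ for its density when one exists, and put
$$p_t=\mu*\varphi_t,\qquad u_t=\nabla\log p_t.$$

We study the sampler of [2] in continuous time, with exact scores. As in the theorems of [2], $\lambda$ multiplies the variance. Divide the variance-preserving state by its signal coefficient $\sqrt{\bar\alpha}$, and use the noise level $t=(1-\bar\alpha)/\bar\alpha$ as the clock. The sampler becomes
$$dX_t=u_t(X_t)\,|dt|+\sqrt\lambda\,dW_t,\qquad t\text{ decreasing from }\infty\text{ to }0.\tag{1}$$

The start at $t=\infty$ is made precise by the coordinates of stochastic localization [11], [12]. Let $F(s,\theta)=\log\int e^{\theta\cdot z-s|z|^2/2}\mu(dz)$. Then
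$$X_t=t\,\Theta_{1/t},\qquad d\Theta_s=\nabla F(s,\Theta_s)\,ds+\sqrt\lambda\,dB_s,\qquad\Theta_0=0.\tag{2}$$
The condition $\Theta_0=0$ is the limit of the standard Gaussian initialization as the terminal value of $\bar\alpha$ tends to zero. The drift in (2) is Lipschitz and bounded by $R$.

Let $q_t$ be the density of $X_t$. The reconstruction $\hat X=\lim_{t\to0}X_t$ exists almost surely by Lemma 7. We denote its law by $\nu$.

### B. Rényi divergence as a perception index

For $1<\beta<\infty$, let
$$D_\beta(\nu\|\mu)=\frac1{\beta-1}\log\int\Big(\frac{d\nu}{d\mu}\Big)^\beta d\mu,$$
with value $+\infty$ unless $\nu\ll\mu$. Order $1$ is the KL divergence $D$, and order $\infty$ is $\log\|d\nu/d\mu\|_\infty$. For each $\beta\in[1,\infty]$, $D_\beta$ satisfies data processing and is jointly lower semicontinuous under weak convergence [13].

The Rényi entropy is $h_\rho(p)=\frac1{1-\rho}\log\int p^\rho$, with $h_\infty(p)=-\log\|p\|_\infty$. The differential entropy is $h(p)$.

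## III. Perception Threshold of Scaled Reverse Diffusion

In this section, we first compare the output with tempered posteriors. We then identify the critical exponent and extend it to all Rényi orders.

### A. Comparison with tempered posteriors

For $p\in L^r$, let $\mu^{[r]}$ have density $p^r/\int p^r$. Put $T_r=\dfrac{2\delta R^2}{\lambda(r-1)d}$.

**Theorem 1.** *Let $r\in[r_*,\gamma]$ and $p\in L^r$. If $\beta\in[1,\infty]$ and $1-1/\beta\le\omega(r)$, then*
$$D_\beta(\nu\|\mu^{[r]})\le\frac d2\log\frac1\lambda+(r-1)\Big[\frac d2\log(2\pi eT_r)-h_r(p)\Big].$$

*Proof.* See Appendix B.

At one end of the range, the output has finite KL divergence from $\mu^{[r_*]}$. At the other, its density is bounded pointwise by a constant times $p^{\gamma}$. Both exponents stay below $2$ as $\lambda\to0$, whereas the Gaussian exponent $1/\lambda$ diverges.

### B. The critical exponent

**Theorem 2.** *If $p\in L^{r_*}$, then $\nu\ll\mu$. If $p\in L^\rho$ with $r_*<\rho\le\infty$, then*
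$$D(\nu\|\mu)\le\frac{\rho-1}{\rho-r_*}\Big\{\frac d2\log\frac1{\lambda(2-\lambda r_*)}+(r_*-1)\Big[\frac d2\log(4\pi eT_{r_*})-h_\rho(p)\Big]\Big\},\tag{3}$$
*where the prefactor is $1$ for $\rho=\infty$.*

*Proof.* See Appendix B.

As $\lambda\to1$, we have $r_*-1\sim\delta^2$ and $\lambda(2-\lambda r_*)=1-O(\delta^2)$. Hence (3) is $O(\delta^2\log(1/\delta))$ for any fixed $p\in L^\rho$ with $\rho>1$.

The next theorem shows that $r_*$ cannot be lowered. Let $K_d(\Lambda)$ be the supremum of $D(\nu\|\mu)$ over densities $p\le\Lambda$ supported in $[0,1]^d$.

**Theorem 3.** *Suppose that either $1<\rho<r_*$ and $d$ is sufficiently large in terms of $(\lambda,\rho)$, or $1<\rho<1/(1-\delta^2)$ and $d\ge1$ is arbitrary. Then:*

*(a) For every $\varepsilon>0$, there are a density $p\in L^\rho$ on $[0,1]^d$ and a compact set $A$ such that $\mu(A)=0$ and $\nu(A)\ge1-\varepsilon$.*

*(b) $\displaystyle\liminf_{\Lambda\to\infty}K_d(\Lambda)/\log\Lambda\ge\rho-1$.*

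*Proof.* See Appendix D.

Part (b) shows that the threshold also matters for bounded densities. By (3),
$$K_d(\Lambda)\le C_\lambda d+(r_*-1)\log\Lambda.$$
No smaller coefficient of $\log\Lambda$ works in all dimensions, even if $C_\lambda d$ is replaced by an arbitrary function of $(\lambda,d)$.

*Remark 1.* The opposite direction of KL has no such threshold. Let $V=\operatorname{Tr}\operatorname{Cov}(\mu)/d$. Whenever $h(p)$ is finite, Appendix B gives
$$D(\mu\|\nu)\le\frac d2\Big(\frac1\lambda-1+\log\lambda\Big)+\frac{\delta^2}\lambda\Big[\frac d2\log\big(2\pi e^3(1+\delta^{-1})V\big)-h(p)\Big].\tag{4}$$

### C. All Rényi orders

For $1<\rho<\infty$, define
$$\Omega(\rho)=\max_{r_*\le r\le\gamma}\ \omega(r)\,\frac{\rho-r}{\rho-1}.$$
This function is continuous, vanishes exactly when $\rho\le r_*$, and tends to $1$ as $\rho\to\infty$.

**Theorem 4.** *Let $1<\rho<\infty$ and $1<\beta\le\infty$. Then $D_\beta(\nu\|\mu)$ is finite for every compactly supported $p\in L^\rho$ in every dimension if and only if*
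$$1-1/\beta\le\Omega(\rho).$$

*Proof.* See Appendix E.

For bounded $p$, all orders are finite by Theorem 1 with $r=\gamma$.

### D. An illustrative example

For $0<a<1$, consider the *cusp* of radius $\ell$,
$$p(x)=\frac{1-a}{\operatorname{vol}\mathbb B(\ell)}\Big(\frac{|x|}\ell\Big)^{-ad}\mathbf 1_{\{|x|<\ell\}}.\tag{5}$$
It belongs to $L^\rho$ exactly when $a\rho<1$. Measure the sampler's distance from the origin by $\xi=|X_t|^2/(td)$, and use $\log(1/t)$ as time. Appendix C shows that, as $t\to0$ and then $d\to\infty$, the drift of $\xi$ tends to
$$b_a(\xi)=\sqrt{(1+\xi)^2-4a\xi}-2\delta.\tag{6}$$
The noise in $\xi$ is of order $d^{-1/2}$.

The drift (6) is negative when $\xi^2+(2-4a)\xi+\lambda(2-\lambda)<0$. This happens for some $\xi>0$ exactly when $a>1/r_*$. Such a cusp holds the sampler near the origin through many noise scales, although the region it occupies has very little posterior mass. Theorem 3 repeats this effect at successively finer scales.

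The table evaluates the exponents in our results.

| $\lambda$ | $1/(1-\delta^2)$ | $r_*$ | $\gamma$ | $1/\lambda$ |
|---|---|---|---|---|
| $\to0$ | $4/3$ | $2$ | $2$ | $\infty$ |
| $0.2$ | $1.1905$ | $1.2500$ | $1.6667$ | $5$ |
| $0.5$ | $1.0667$ | $1.0718$ | $1.3333$ | $2$ |
| $0.8$ | $1.0101$ | $1.0102$ | $1.1111$ | $1.25$ |

## IV. Conclusions

Variance scaling preserves the null sets of all compactly supported $L^\rho$ posteriors, in all dimensions, exactly when $\rho\ge r_*$. Above this exponent the KL perception index has an explicit bound, and $\Omega$ determines which stronger indices are finite.

The results concern exact scores in continuous time. We have not determined the threshold in a fixed dimension, which lies between $1/(1-\delta^2)$ and $r_*$. We also leave open whether $D(\nu\|\mu)$ is always finite at $\rho=r_*$.

## Appendix A. The Monotonicity Formula

We use Girsanov's theorem in the following form.

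**(G)** Consider two diffusions with the same initial law, noise coefficient $\sqrt\lambda$, and Lipschitz drifts $\tilde u$ and $u$. The KL divergence of the first path law from the second is $\frac1{2\lambda}\tilde{\mathbb E}\int|\tilde u-u|^2$. The same holds for stopped paths, and Pinsker's inequality gives a TV bound.

Our drifts are Lipschitz on compact intervals of positive levels. Bounds that are uniform in the final level extend to level zero by a monotone limit.

Put $G_t(x)=(2\pi t)^{d/2}p_t(x)=\int e^{-|x-z|^2/2t}\mu(dz)$, so that $G_t\le1$. Let $v_t=\nabla\log q_t$.

**Lemma 5.** *We have*
$$q_t=(2\pi\lambda t)^{-d/2}\,G_t^{1/\lambda}\,\Xi_t,\qquad1\le\Xi_t\le e^{\delta R^2/(\lambda t)}.\tag{7}$$
*The function $\Xi$ is smooth, and its spatial derivatives are bounded, locally uniformly in $t>0$.*

*Proof.* Since $\partial_sF=-\frac12(\Delta F+|\nabla F|^2)$, Itô's formula gives
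$$\int_0^s\nabla F\cdot d\Theta-\frac12\int_0^s|\nabla F|^2=F(s,\Theta_s)+\delta\int_0^s\Delta F.$$
The density of the law of $\Theta$ relative to that of $\sqrt\lambda B$ is the exponential of $1/\lambda$ times this expression. Condition on $\Theta_s=sx$, where $s=1/t$, and use $G_t(x)=e^{F(s,sx)-s|x|^2/2}$. This gives (7) with
$$\Xi_t(x)=\mathbb E\exp\Big(\frac\delta\lambda\int_0^s\Delta F\big(l,\,lx+\sqrt\lambda\,\zeta_l\big)\,dl\Big),$$
where $\zeta$ is a Brownian bridge on $[0,s]$. The derivatives of $F$ are cumulants of bounded variables under tilts of $\mu$. They are therefore bounded, and $0\le\Delta F\le R^2$. Rescaling the bridge to $[0,1]$ and differentiating under the expectation proves the regularity. ∎

For $1<r<1/\lambda$ and $1<\beta<\infty$, define
$$\mathcal H_{\beta,r}(t)=\frac1{\beta-1}\log\int q_t\Big(\frac{q_t}{p_t^r}\Big)^{\beta-1}.$$
Its limits are $\mathcal H_{1,r}=\int q_t\log(q_t/p_t^r)$ and $\mathcal H_{\infty,r}=\log\sup(q_t/p_t^r)$. It is nondecreasing in $\beta$. Since $G_t\le1$ and $r<1/\lambda$, (7) gives
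$$\mathcal H_{\beta,r}(t)\le\frac d2\log\frac1\lambda+(r-1)\frac d2\log(2\pi t)+\frac{\delta R^2}{\lambda t}.\tag{8}$$

**Lemma 6.** *Let $1\le\beta<\infty$, and let $\langle\cdot\rangle$ denote expectation under the density proportional to $q_t^\beta p_t^{-r(\beta-1)}$. Then*
$$\mathcal H_{\beta,r}'(t)=\frac\beta2\Big\langle\lambda\Big|v_t-\frac{1-\delta r}\lambda u_t\Big|^2+r(r-1)\Big(\omega(r)-1+\frac1\beta\Big)|u_t|^2\Big\rangle.\tag{9}$$
*In particular, $\mathcal H_{\beta,r}$ is nondecreasing in $t$ for every pair $(\beta,r)$ allowed in Theorem 1.*

*Proof.* The heat and Fokker–Planck equations give
$$\partial_t\log p_t=\tfrac12(\nabla\!\cdot u+|u|^2),\qquad\partial_t\log q_t=\nabla\!\cdot u+u\cdot v-\tfrac\lambda2(\nabla\!\cdot v+|v|^2).\tag{10}$$
Let $k=r(\beta-1)$. By Lemma 5, the weight $q_t^\beta p_t^{-k}$ has Gaussian decay, because $\beta/\lambda>k$. The fields $u,v$ have bounded spatial derivatives. We may therefore differentiate under the integral and integrate by parts:
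$$\langle\nabla\!\cdot e\rangle=-\langle e\cdot(\beta v-ku)\rangle,\qquad e\in\{u,v\}.$$
For $\beta>1$, this yields
$$\begin{aligned}(\beta-1)\mathcal H_{\beta,r}'&=\langle\beta\,\partial_t\log q_t-k\,\partial_t\log p_t\rangle\\&=\Big\langle\tfrac{\lambda\beta(\beta-1)}2|v|^2-\beta(\beta-1-\delta k)\,u\cdot v+\tfrac k2(2\beta-k-1)|u|^2\Big\rangle.\end{aligned}$$
Hence
$$\mathcal H_{\beta,r}'=\frac\beta2\Big\langle\lambda|v|^2-2(1-\delta r)\,u\cdot v+\Big(r-r(r-1)\big(1-\tfrac1\beta\big)\Big)|u|^2\Big\rangle.$$
Complete the square and use $\lambda r-(1-\delta r)^2=r-1-\delta^2r^2$ to obtain (9). Letting $\beta\downarrow1$ in the integrated identity gives the case $\beta=1$. Monotonicity at $(\infty,\gamma)$ follows by letting $\beta\to\infty$. ∎

**Lemma 7.** *The limit $\hat X$ exists almost surely, and*
$$\mathbb E|X_t-\hat X|\le C\sqrt{t\log(2/t)}\qquad(0<t\le1),$$
*where $C=C(\lambda,d,R)$. If posteriors supported in a fixed ball converge weakly, then their densities $q_t$ converge in TV for each $t>0$, and their output laws converge weakly.*

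*Proof.* By Jensen's inequality, $-\mathcal H_{1,\gamma}(t)\le\log\int p_t^\gamma\le(\gamma-1)\log\|p_t\|_\infty$. Apply (9) with $(\beta,r)=(1,\gamma)$, and use (8) at level $1$:
$$\frac{\gamma(\gamma-1)}2\int_t^1\mathbb E|u_l(X_l)|^2dl\le\mathcal H_{1,\gamma}(1)-\mathcal H_{1,\gamma}(t)\le C\log(2/t).$$
Cauchy–Schwarz on each interval $[2^{-j-1}t,2^{-j}t]$, followed by summation, gives $\mathbb E\int_0^t|u_l(X_l)|\,dl\le C\sqrt{t\log(2/t)}$. With (1), this proves the first assertion.

Under weak convergence of posteriors, the drifts $\nabla F$ converge pointwise and boundedly. Applying (G) to (2) gives TV convergence at each level. The uniform estimate just proved then gives weak convergence of the outputs. ∎

**The torus sampler.** We also need (1) on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $p_t$ is the periodic heat flow of a probability measure. Uniformly in that measure, $\|p_t-1\|_\infty+\|u_t\|_\infty\le C_de^{-t}$ for $t\ge1$.

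Start (1) from any law at any level above $2S$. By (G), on the levels $[S,2S]$ the process is within $o(1)$ in TV of a Brownian motion, as $S\to\infty$. Its law at level $S$ is therefore within $o(1)$ of uniform. Consequently, as the starting level tends to infinity, the law of the path below any fixed level converges in TV, uniformly in the initial law. We call the limit the torus sampler.

For the process started uniformly at level $S$, the computation (9) is unchanged, and $\mathcal H_{\beta,r}(S)\to0$. Lower semicontinuity shows that the torus sampler satisfies
$$q_t\le p_t^\gamma,\qquad\int_{\mathbb T^d}q_t\log(q_t/p_t^{r_*})\le0.\tag{11}$$
The proof of Lemma 7 applies with constants independent of $S$. Thus the torus sampler has an output law $\bar\nu$, which depends weakly continuously on the input measure.

## Appendix B. Proofs of Theorems 1 and 2

*Theorem 1.* For $t\le T_r$, Lemma 6 and (8) give
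$$D_\beta\Big(q_t\,\Big\|\,\frac{p_t^r}{\int p_t^r}\Big)=\mathcal H_{\beta,r}(t)+\log\int p_t^r\le\frac d2\log\frac1\lambda+(r-1)\frac d2\log(2\pi eT_r)+\log\int p_t^r.$$
As $t\to0$, we have $p_t\to p$ in $L^r$ and $q_t\to\nu$ weakly. Lower semicontinuity completes the proof. ∎

*Theorem 2.* Write $r=r_*$. Theorem 1 with $\beta=1$ gives $\nu\ll\mu^{[r]}\ll\mu$.

To prove (3), note that Jensen's inequality gives $\int G_t^k\le(2\pi t/k)^{d/2}$ for $k\ge1$. Take $k=2/\lambda-r$ and use (7). For $t\le2T_r$,
$$\mathcal H_{1,r}(t)\le\mathcal H_{1,r}(2T_r)\le\mathcal H_{2,r}(2T_r)\le\frac d2\log\frac1{\lambda(2-\lambda r)}+(r-1)\frac d2\log(4\pi eT_r).$$
The Gibbs variational inequality and $h_\rho(p_t)\ge h_\rho(p)$ give
$$\int q_t\log p_t\le\frac{D(q_t\|p_t)}{\rho-1}-h_\rho(p).$$
Insert both estimates into the identity
$$D(q_t\|p_t)=\mathcal H_{1,r}(t)+(r-1)\int q_t\log p_t.$$
All terms are finite by Lemma 5. Rearrange and let $t\to0$. ∎

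*Remark 1.* Using (10) and integrating by parts under $p_t$,
$$-\frac d{dt}D(p_t\|q_t)=-\frac12\int p_t\,(u-v)\cdot(u-\lambda v)\le\frac{\delta^2}{2\lambda}\int p_t|u|^2=\frac{\delta^2}\lambda\frac d{dt}h(p_t).$$
The inequality comes from maximizing over $v$, and the last equality is de Bruijn's identity. Since convolution increases entropy, lower semicontinuity gives
$$D(\mu\|\nu)\le D(p_t\|q_t)+\frac{\delta^2}\lambda\big(h(p_t)-h(p)\big).$$
The lower bound in (7) gives
$$D(p_t\|q_t)\le\frac d2\log\lambda+\frac{2\delta}\lambda\Big(h(p_t)-\frac d2\log(2\pi t)\Big).$$
Now use $h(p_t)\le\frac d2\log(2\pi e(V+t))$, take $t=V/\delta$, and apply $\log(1+\delta)\le\delta$. This proves (4). ∎

## Appendix C. Derivation of the Cusp Example

**Lemma 8.** *For the cusp (5), the score is $u_t(x)=-w_{d,t}(\xi)\,x/t$, where $\xi=|x|^2/(td)$. There is a function $w_d$, independent of $\ell$, such that:*

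1. *$0<w_d\le w_{d,t}\le1$, and $w_{d,t}\to w_d$ pointwise as $t\to0$.*
2. *As $d\to\infty$, $\xi+\lambda-2\xi w_d(\xi)\to b_a(\xi)$ locally uniformly on $(0,\infty)$.*

*Moreover, $|X_t|^2+\lambda td$ is a nonnegative supermartingale as $t$ decreases.*

*Proof.* First remove the truncation. We have $|x|^{-ad}\propto\int_0^\infty l^{(1-a)d/2-1}\varphi_l(x)\,dl$. Convolve with $\varphi_t$ and substitute $w=t/(t+l)$. Up to a factor independent of $x$, the result is
$$\int_0^1\exp\Big\{\frac d2\big[a\log w+(1-a)\log(1-w)-\xi w\big]\Big\}\frac{dw}{w(1-w)}.$$
Its score is $-w_d(\xi)x/t$, where $w_d(\xi)\in(0,1)$ is the mean of $w$ under the normalized integrand.

The bracket is strictly concave in $w$. By Laplace's method, $w_d(\xi)$ tends to its maximizer, which solves $a-w=\xi w(1-w)$. Thus
$$2\xi w_d(\xi)\to1+\xi-\sqrt{(1+\xi)^2-4a\xi}.$$
Each $w_d$ is decreasing and the limit is continuous, so the convergence is locally uniform. This proves item 2.

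By Tweedie's formula, $x+tu_t(x)$ is the mean of $z$ under the weight $p(z)\varphi_t(x-z)$. Given $|z|=\varrho$, this mean is $\varrho\,\psi(\varrho|x|/t)\,x/|x|$. Here $\psi(\eta)$ is the mean first coordinate of a uniform unit vector tilted by $e^{\eta z_1}$, which is nonnegative and increasing for $\eta\ge0$. Truncation conditions on $\varrho<\ell$, so it lowers the length of the mean and preserves its direction. This gives $w_d\le w_{d,t}\le1$.

In units of $\sqrt t$, the truncation radius tends to infinity as $t\to0$. Dominated convergence gives $w_{d,t}\to w_d$. Finally, $x\cdot u_t(x)\le0$, so Itô's formula gives the supermartingale property. ∎

In the variables $\sigma=\log(1/t)$, $Y=X_t/\sqrt t$ and $\xi=|Y|^2/d$, equation (1) reads
$$dY=\big(\tfrac12-w_{d,t}(\xi)\big)Y\,d\sigma+\sqrt\lambda\,d\tilde W,\qquad d\xi=\big(\xi+\lambda-2\xi w_{d,t}(\xi)\big)d\sigma+d\mathcal M,\tag{12}$$
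where the martingale $\mathcal M$ has quadratic variation rate $4\lambda\xi/d$.

## Appendix D. Proof of Theorem 3

A *pattern* is a positive probability density $f$ on $\mathbb T^d$ that is constant on each cell of a partition into equal dyadic cubes $C_1,\dots,C_M$. Let $f_i$ be its values, let $\bar\nu_i=\bar\nu(C_i)$ be the torus output probabilities, and put $g_i=M\bar\nu_i$. Letting $t\to0$ in (11) and using data processing, we obtain
$$g_i\le f_i^\gamma,\qquad\sum_i\bar\nu_i\log(g_i/f_i^{r_*})\le0.\tag{13}$$
We first find a pattern for which the second inequality fails at the exponent $\rho$. We then iterate it.

### A. Construction of a pattern

**Lemma 9.** *Under either hypothesis of Theorem 3, some pattern satisfies*
$$\sum_i\bar\nu_i\log(g_i/f_i^\rho)>0.\tag{14}$$

*Proof.* **Arbitrary dimension.** Let $f=1\pm\eta$ on the two halves of the cube. The $g_i$ average to $1$ and satisfy $g_i\le f_i^\gamma$, so $g_i=1\pm\gamma\eta+O(\eta^2)$. The sum in (14) is therefore
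$$\tfrac12\big(\gamma^2-\rho(2\gamma-1)\big)\eta^2+O(\eta^3).$$
It is positive for small $\eta$ if $\rho<\gamma^2/(2\gamma-1)=1/(1-\delta^2)$.

**Large dimension.** Fix $a\in(1/r_*,1/\rho)$. Let $f^\circ$ be the periodization of the cusp (5) with $\ell=d^{-2}$, and put $\ell'=\ell e^{-\sqrt d/4}$. Steps 1–3 show that its torus output satisfies
$$\bar\nu(\mathbb B(\ell'))\ge\tfrac34-o(1)\qquad(d\to\infty).\tag{15}$$

*Step 1: approach to the lattice.* Let $t_0=d^{-2}$. If $x$ is at distance at least $1/8$ from $\mathbb Z^d$, it is at distance at least $1/10$ from the support of $f^\circ$. We have $\varphi_t(z)=2^{d/2}e^{-|z|^2/4t}\varphi_{2t}(z)$ and $\sum_{k\in\mathbb Z^d}\varphi_{2t}(z-k)\le(1+(4\pi t)^{-1/2})^d$. Hence
$$f^\circ_{t_0}(x)\le2^{d/2}e^{-d^2/400}(1+d)^d=o(1).$$
By (11), $X_{t_0}$ lies in $\mathbb B(1/8)$ modulo $\mathbb Z^d$ with probability $1-o(1)$.

*Step 2: reduction to one cusp.* Let $|x|\le1/4$ and $t\le t_0$. For $|z|\le\ell$ and $0\ne k\in\mathbb Z^d$, we have $|x-z-k|^2-|x-z|^2\ge|k|^2/3$. In Tweedie's formula, the translate by $k$ thus has weight at most $e^{-|k|^2/6t}$. For large $d$, the periodic and single-cusp scores differ by at most
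$$\frac1t\sum_{k\ne0}(|k|+2\ell)e^{-|k|^2/6t}\le\frac1t\big[(1+3e^{-1/7t})^d-1\big]\le1.$$
Start both processes at the same $x\in\mathbb B(1/8)$ at level $t_0$, and stop them on leaving $\mathbb B(1/4)$. By (G), their laws differ by $o(1)$ in TV. By the supermartingale of Lemma 8, the single-cusp process leaves $\mathbb B(1/4)$ with probability at most $16(1/64+\lambda/d)=1/4+o(1)$.

It remains to show that the single-cusp process ends in $\mathbb B(\ell')$ with probability $1-o(1)$, uniformly in $x$.

*Step 3: trapping.* Let $t_1=\ell^2$. Integrate the equation in (2) from $1/t_0$ to $1/t_1$, using $|\nabla F|\le\ell$. This writes $X_{t_1}$ as the sum of a vector of norm at most $2\ell$ and a $\mathcal N(0,\lambda t_1(1-t_1/t_0)\mathbf I)$ vector. Hence $\xi\to\lambda$ in probability at level $t_1$.

Put $\xi_0=\sqrt{\lambda(2-\lambda)}>\lambda$. Since $b_{1/r_*}(\xi_0)=0$ and $a>1/r_*$, there is $\xi_1>\xi_0$ with $b_a<0$ on $[\xi_0,\xi_1]$. By Lemma 8, for large $d$ the drift of $\xi$ in (12) is negative on this interval at every level. Crossing the interval upward therefore requires an increment of $\mathcal M$ of at least $\xi_1-\xi_0$.

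Stop when $\xi$ reaches $\xi_1$. Over a $\sigma$-interval of length $\sqrt d$, the stopped martingale has quadratic variation at most $4\lambda\xi_1/\sqrt d$. By Doob's inequality, a crossing has probability $O(d^{-1/2})$. Thus $\xi\le\xi_1$ at level $t_2=t_1e^{-\sqrt d}$ with probability $1-o(1)$. Given this event, the supermartingale bound yields
$$\mathbb P(|\hat X|\ge\ell')\le(\xi_1+\lambda)\,d\,e^{-\sqrt d/2}=o(1).$$
This proves (15).

*Step 4: passage to a pattern.* Direct integration gives $Z:=\int(f^\circ)^\rho=e^{O(d\log d)}$ and
$$Z':=\int_{\mathbb B(2\ell')}(f^\circ)^\rho=Z\,\big(2e^{-\sqrt d/4}\big)^{(1-a\rho)d}.$$
Fix any $d$ large enough that $ZZ'<1/4$ and the probability in (15) exceeds $1/2$.

Approximate $f^\circ$ in $L^\rho$ by patterns $f$, using dyadic averages mixed with a little uniform density. Let $E$ be the union of the cells that meet $\mathbb B(\ell')$. For a fine enough approximation, $E\subset\mathbb B(2\ell')$ and $\int_Ef^\rho\cdot\int f^\rho<1/4$. Weak continuity also gives $\bar\nu(E)>1/2$ for the output of $f$. The log-sum inequality on $E$ and its complement now yields
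$$\sum_i\bar\nu_i\log\frac{\bar\nu_i}{\int_{C_i}f^\rho}\ge-\log2-\frac12\log\Big(\int_Ef^\rho\cdot\int f^\rho\Big)>0.$$
This is (14). ∎

### B. Iteration at separated scales

Given integers $N_k$, let the digit $i_k(x)$ be the index of the cell containing $N_kx$ modulo $\mathbb Z^d$. Let $\mathbb Q$ be the law of independent digits with probabilities $(\bar\nu_i)$.

**Lemma 10.** *Fix a pattern, a possibly infinite stopping time $\tau$ of the digit sequence, and $\varepsilon>0$. The $N_k$ can be chosen so that the following hold.*

1. *The digits are independent and uniform under Lebesgue measure on $[0,1)^d$. Hence $p^{(n)}=\prod_{k\le n\wedge\tau}f_{i_k}$ is a probability density on this cube.*
2. *Let $\nu^{(n)}$ be the output law of the sampler on $\mathbb R^d$ for $p^{(n)}$. For every $n$, the laws of $(i_1,\dots,i_{n\wedge\tau})$ under $\nu^{(n)}$ and $\mathbb Q$ differ by at most $\varepsilon$ in TV.*

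*Proof.* We choose powers of two with $N_{n+1}$ divisible by $N_nM^{1/d}$, which ensures item 1.

Suppose $N_1,\dots,N_n$ are fixed. Partition the unit cube into dyadic cubes on which the first $n$ digits are constant. Let $p^N$ be the density $p^{(n+1)}$ obtained by taking $N_{n+1}=N$, and let $\nu^N$ be its output law. As $N\to\infty$, $p^N\to p^{(n)}$ weakly. By Theorem 2, all these output laws are carried by the unit cube and give no mass to faces. Lemma 7 therefore gives $\nu^N(C)\to\nu^{(n)}(C)$ for each cube $C$ of the partition.

We claim that if $C\subset\{\tau>n\}$, then
$$\nu^N\big(C\cap\{i_{n+1}=i\}\big)\to\nu^{(n)}(C)\,\bar\nu_i.\tag{16}$$

On $C$, the density $p^N$ equals $\tilde p=cf(N\cdot)$ for a constant $c>0$. Regard $\tilde p$ as a periodic function on $\mathbb R^d$. It is bounded above and below, so its score is at most $K/\sqrt t$ in norm, with $K$ independent of $N$.

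Let $C^\eta$ consist of the points of $C$ at distance more than $\eta$ from its boundary. The function $p^N-\tilde p$ is uniformly bounded and vanishes on $C$. Its heat flow and the gradient of that flow are thus $O(e^{-\eta^2/4t})$ on $C^\eta$. For small $t_0$, the two scores therefore differ by at most $1$ on $C^\eta$, for all $t\le t_0$ and all $N$.

Start both processes at a point of $C^{2\eta}$ at level $t_0$. By the bound $K/\sqrt t$, the periodic process stays in $C^\eta$ with probability tending to one as $t_0\to0$. By (G), the TV distance between the two processes is then at most some $e(t_0)\to0$, uniformly in $N$ and the starting point.

After dilation by $N$ and reduction modulo $\mathbb Z^d$, the periodic process solves the torus equation for $f$ from level $N^2t_0$. Its output law tends to $\bar\nu$ in TV, uniformly in the starting point. Writing $q^{(n)}_{t_0}$ for the level-$t_0$ law associated with $p^{(n)}$, Lemma 7 gives
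$$\liminf_{N\to\infty}\nu^N\big(C\cap\{i_{n+1}=i\}\big)\ge q^{(n)}_{t_0}(C^{2\eta})\,\bar\nu_i-o_{t_0}(1).$$
Let $t_0\to0$ and then $\eta\to0$. This proves the lower bound in (16) for every $i$. The sums over $i$ of both sides of (16) agree in the limit, so (16) follows.

We can therefore choose $N_{n+1}$ so that the TV error in item 2 grows by at most $\varepsilon2^{-n-1}$. ∎

### C. Completion of the proof

Take a pattern satisfying (14), and set
$$P_n=\prod_{k\le n}f_{i_k},\qquad Q_n=\prod_{k\le n}g_{i_k},\qquad S_n=\log(Q_n/P_n^\rho).$$
Under Lebesgue measure, $P_n$ and $Q_n$ are martingales of mean one. Under $\mathbb Q$, $S_n$ is a random walk with positive drift. Fix $\kappa>0$ below that drift. By the strong law of large numbers, for each $\varepsilon>0$ there is $H>0$ with
$$\mathbb Q(S_n\ge\kappa n-H\text{ for all }n)\ge1-\varepsilon.\tag{17}$$

*Part (a).* Apply Lemma 10 with $\tau=\inf\{n:S_n<\kappa n-H\}$, and let $A_n=\{\tau>n\}$. Then
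$$\int_{A_n}P_n^\rho\le e^{H-\kappa n}\int Q_n=e^{H-\kappa n}.$$
Consequently $\|p^{(n+1)}-p^{(n)}\|_\rho\le\|f-1\|_\infty e^{(H-\kappa n)/\rho}$, and $p^{(n)}$ converges in $L^\rho$ to a density $p$.

Each $A_n$ is a finite union of cubes whose masses are preserved at later stages. Hence $\mu(\overline{A_n})=\int_{A_n}P_n\to0$. For $m\ge n$, Lemma 10 and (17) give $\nu^{(m)}(\overline{A_n})\ge1-2\varepsilon$. Since $\overline{A_n}$ is closed, Lemma 7 yields $\nu(\overline{A_n})\ge1-2\varepsilon$. The compact set $A=\bigcap_n\overline{A_n}$ therefore has $\mu(A)=0$ and $\nu(A)\ge1-2\varepsilon$.

*Part (b).* Subtracting (13) from (14) gives $\sum_i\bar\nu_i\log f_i>0$, since $\rho<r_*$. Hence $\tau=\inf\{n:P_n>L\}$ is $\mathbb Q$-almost surely finite for every $L>1$. Choose $n$ with $\mathbb Q(\tau\le n)\ge1-\varepsilon$, and take $p=p^{(n)}$ from Lemma 10. Then $p\le L\|f\|_\infty$.

The set $E=\{\tau\le n,\ S_\tau\ge-H\}$ has $\nu(E)\ge1-3\varepsilon$. On $E$, we have $P_\tau\le e^HL^{1-\rho}Q_\tau$, so $\mu(E)\le e^HL^{1-\rho}$. For large $L$, data processing gives
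$$D(\nu\|\mu)\ge(1-3\varepsilon)\big((\rho-1)\log L-H\big)-\log2.$$
Take $L=\Lambda/\|f\|_\infty$, let $\Lambda\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix E. Proof of Theorem 4

**Sufficiency.** Let $r$ attain $\Omega(\rho)>0$. Then $r<\rho$ and $\omega:=\omega(r)>0$. Put $b=1/(1-\omega)\in(1,\infty]$. Theorem 1 at order $b$ says that
$$\frac{d\nu}{d\mu}\,p^{-(r-1)\omega}\in L^b(\mu).$$
The assumption $p\in L^\rho$ says that $p^{(r-1)\omega}\in L^{(\rho-1)/((r-1)\omega)}(\mu)$. By Hölder's inequality, $d\nu/d\mu\in L^\beta(\mu)$ whenever
$$\frac1\beta\ge1-\omega+\omega\frac{r-1}{\rho-1}=1-\Omega(\rho).$$

**Necessity.** We first bound small-ball probabilities for the cusp (5) with $\ell=1$. Fix $\xi>0$, and define
$$j_d=\frac1{\lambda d}\,\mathbb E\Big[\Big(\frac12+\frac\lambda{2\xi}-w_d(|\tilde Y|^2/d)\Big)^2|\tilde Y|^2\Big],\qquad\tilde Y\sim\mathcal N(0,\xi\mathbf I).$$
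Since $|\tilde Y|^2/d\to\xi$ in $L^2$ and $0<w_d<1$, Lemma 8 gives $j_d\to b_a(\xi)^2/(4\lambda\xi)$. We claim that, for each fixed $d$,
$$\nu(\mathbb B(\varepsilon))\ge\varepsilon^{\,dj_d+o(1)}\qquad(\varepsilon\to0).\tag{18}$$

Compare $Y$ in (12) with the stationary process
$$d\tilde Y=-\frac\lambda{2\xi}\tilde Y\,d\sigma+\sqrt\lambda\,d\tilde W,$$
whose marginal is $\mathcal N(0,\xi\mathbf I)$. At $\sigma=0$, the KL divergence of this marginal from $q_1$ is finite by (7). The chain rule, (G), data processing and $w_{d,t}\to w_d$ give
$$D\big(\mathcal N(0,\xi t\mathbf I)\,\|\,q_t\big)\le\Big(\frac{dj_d}2+o(1)\Big)\log\frac1t.$$
A further application of data processing shows that, for fixed $K$,
$$\mathbb P(|\tilde Y|<K)\,\log\frac1{\mathbb P(|X_t|<K\sqrt t)}\le\Big(\frac{dj_d}2+o(1)\Big)\log\frac1t.$$
Given $|X_t|<K\sqrt t$, the supermartingale of Lemma 8 shows that $|\hat X|^2<2(K^2+\lambda d)t$ with probability at least $1/2$. Letting $t\to0$ and then $K\to\infty$ proves (18).

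Now suppose that $1-1/\beta>\Omega(\rho)$. By continuity, and because $\Omega$ vanishes on $(1,r_*]$, there is $\rho'>\max(\rho,r_*)$ with $1-1/\beta>\Omega(\rho')$. Take $a=1/\rho'$, so that the cusp belongs to $L^\rho$.

For $c\in[1/\gamma,1/r_*]$, write $\chi=c(1-c)$. The continuous function
$$c\mapsto\frac{c^2-\chi^2/\delta^2}{2c-1}$$
equals $0$ at $c=1/\gamma=1-\delta$. It equals $1/r_*$ at $c=1/r_*$, where $\chi=\delta^2$. Choose $c$ at which it equals $a$, and set $\xi=2c-1$ and $r=1/c$. Substitution gives
$$b_a(\xi)=\frac{2(\chi-\delta^2)}\delta,\qquad c-a=\frac{\chi(\chi-\delta^2)}{\delta^2\xi},\qquad\omega(r)=\frac{\chi-\delta^2}{\lambda(1-c)}.$$
It follows that
$$\frac{b_a(\xi)^2}{4\lambda\xi}=\omega(r)(1-ra)\le(1-a)\,\Omega(\rho')<(1-a)\Big(1-\frac1\beta\Big).$$

Fix $d$ so large that $j_d<(1-a)(1-1/\beta)$. Since $\mu(\mathbb B(\varepsilon))=\varepsilon^{(1-a)d}$, data processing and (18) give
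$$D_\beta(\nu\|\mu)\ge\frac{\log\nu(\mathbb B(\varepsilon))}{1-1/\beta}-\log\mu(\mathbb B(\varepsilon))\longrightarrow\infty\qquad(\varepsilon\to0).$$
Hence $D_\beta(\nu\|\mu)=\infty$. ∎
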